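\documentclass[12pt,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Alph{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cR}{\mathcal R}
\newcommand{\e}{\varepsilon}

\begin{document}

\begin{center}
{\bf\Large A short proof of third-order accuracy for\\
the three-step multiscale bootstrap}\\[3ex]
{\bf Claude. Autonomous unpublished manuscript}\\[3ex]
{\bf RUNNING HEAD: MULTISCALE BOOTSTRAP WITHOUT TENSORS}
\end{center}

\section*{Summary}

Shimodaira (2004a) showed that three-step multiscale bootstrap resampling
yields a third-order accurate $p$-value for a smoothly bounded region in an
exponential family. His derivation rests on long tensor expansions, and its
last stage was carried out by computer. We give a proof that can be checked by
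hand. The replicates are observed only through their signed geodesic distance
from the boundary. The asymptotic variance of this scalar does not depend on the
parameter, so the cumulants of successive steps add, apart from two cross terms.
One Cornish--Fisher expansion then gives both the regression model and the
corrected $p$-value. The cumulants themselves never have to be evaluated. We
also bound the error caused by fitting the model by least squares.

\section{Setting and results.}

\subsection{The theorem.}

Let $X$ have a Lebesgue density on $\mathbb R^p$ belonging to a regular
exponential family, with mean $\mu$ and covariance matrix $\Sigma(\mu)$. We use
only three properties of the family: all moments are smooth functions of $\mu$,
$\Sigma$ is positive definite, and the density is $L^1$-continuous in $\mu$.
Smooth means $C^\infty$. We observe the value $x$ of the average $\bar X$ of $n$
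independent copies of $X$, and test $\mu\in\cR$, where $\partial\cR$ is a smooth
hypersurface. Shimodaira's $y$ and $\eta$ are $\sqrt n\,x$ and $\sqrt n\,\mu$.
Put $\e=n^{-1/2}$, and write $\approx$ for equality with error $O(\e^3)$.

A replicate of $x$ with scale $\tau$ is the average of $n/\tau^2$ independent
draws from the member of the family with mean $x$. Take a replicate $X^*$ of
$x$, a replicate $X^{**}$ of $X^*$, and a replicate $X^{***}$ of $X^{**}$, with
scales $\tau_1,\tau_2,\tau_3$. A zero scale means that the step is omitted. At
least one scale is nonzero, and nonzero scales stay in a fixed compact subset of
$(0,\infty)$. The bootstrap $z$-value is
\[
 \tilde z_3(x,\tau_1,\tau_2,\tau_3)=-\Phi^{-1}(\Pr\{X^{***}\in\cR\}).
\]
With $t_i=\tau_i^2$ and $T=t_1+t_2+t_3$, let
\[
 s_1=T^{-1/2},\quad s_2=T^{-2}\sum_{i<j}t_it_j,\quad
 s_3=s_4+T^{-3}\sum_{i<j}t_i^2t_j,\quad s_4=T^{-3}t_1t_2t_3 .
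\]
The regression model and the corrected $z$-value, equations (5.5) and (5.6) of
Shimodaira (2004a), are
\begin{align}
 \zeta_3&=\gamma_1s_1(1+\gamma_3s_2+4\gamma_3^2s_2^2+\gamma_5s_3+\gamma_6s_4)
 \label{eq:zeta}\\
 &\quad-(\gamma_1s_1)^{-1}(\gamma_2+\gamma_3s_2+7\gamma_3^2s_2^2+\gamma_4s_2
 +3\gamma_5s_3+3\gamma_6s_4),\nonumber\\
 \hat z_3&=\gamma_1(1+\gamma_3+4\gamma_3^2+\gamma_6)
 +\gamma_1^{-1}(\gamma_2+\tfrac12\gamma_3^2+\gamma_4+\gamma_5).\label{eq:z3}
\end{align}
A point near $\partial\cR$ is written uniquely as $x=\pi+\rho N(\pi)$ with
$\rho$ small, where $\pi\in\partial\cR$ and $N$ is the outward unit normal for
the Fisher metric $\Sigma^{-1}$. Both $\pi(x)$ and $\rho(x)$ are smooth.
Shimodaira's pivot is
\[
 \hat z_\infty(x)=-\Phi^{-1}\bigl(\Pr\{\rho(\bar X)\ge\rho(x);\,\mu=\pi(x)\}\bigr).
\]

\begin{theorem}[Shimodaira]\label{thm}
There are functions $\gamma_1,\ldots,\gamma_6$ of $x$ and $n$, not depending on
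the scales, with the following properties.
\begin{enumerate}
\item[\rm(i)] $\tilde z_3(x,\tau_1,\tau_2,\tau_3)\approx
 \zeta_3(\gamma_1,\ldots,\gamma_6,\tau_1,\tau_2,\tau_3)$ for $x$ within
 $O(\e)$ of $\partial\cR$.
\item[\rm(ii)] $\hat z_3(x)\approx\hat z_\infty(x)$ for the same $x$.
\item[\rm(iii)] $\Pr\{\Phi(-\hat z_3(\bar X))<\alpha;\mu\}=\alpha+O(n^{-3/2})$
 for $\mu\in\partial\cR$ and $0<\alpha<1$.
\end{enumerate}
\end{theorem}

The $\gamma_i$ are given in (\ref{eq:gamma}); quotients by $\gamma_1$ extend
continuously to $\gamma_1=0$. Their estimation from the bootstrap probabilities
is treated in Section~\ref{sec:fit}.

We work in a small neighborhood $U$ of a boundary point, and all bounds are
uniform on compact subsets of $U$. An average differs from its mean by more than
a fixed amount with probability $O(n^{-a})$ for every $a$, so it does not matter
how anything is defined outside $U$.

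\subsection{Earlier work.}

The geometric approach to testing regions comes from Efron (1985) and Efron and
Tibshirani (1998). For the normal model one step is enough; see Shimodaira
(2002, 2013). For exponential families, the only derivation of
Theorem~\ref{thm} known to us is that of Shimodaira (2004a,\,b), with the
program of Shimodaira (2003). It expands the joint density in tube coordinates,
integrates out the tangential variables, moves the origin, and integrates again
for each further step. We use none of these calculations, and we do not
reproduce the resulting tensor expressions for the $\gamma_i$.

Our tools are classical. Variance stabilization was used for the bootstrap by
Tibshirani (1988), among others. Repeated resampling is studied as a Markov
chain by Koltchinskii and Zhilova (2019). Lemma~\ref{lem:one} is the standard
Edgeworth expansion of a smooth function of a mean. Lemma~\ref{lem:chain} is an
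asymptotic form of the conditioning rule for cumulants (Brillinger 1969), proved
by the leave-one-out device of Stein (1972). Lemma~\ref{lem:null} is related to
the known accuracy of simulation at the restricted maximum likelihood estimate
(DiCiccio, Martin and Stern 2001). What we add is the choice of a statistic for
which these tools suffice.

\subsection{Three lemmas.}

Let $h$ be the signed geodesic distance from $\partial\cR$ in the metric
$\Sigma^{-1}$, positive outside $\cR$. Near a smooth hypersurface the signed
distance is smooth and its gradient has unit length (Lee 2018, Chapter~6). Thus,
on $U$,
\begin{equation}\label{eq:unit}
 \cR=\{h\le0\},\qquad \nabla h^{\top}\Sigma\,\nabla h=1 .
\end{equation}
This is all we need to know about $h$. The field $N=\Sigma\nabla h$ extends the
unit normal. Put
\[
 v=h(x)/\e,\qquad V=h(\bar X)/\e,\qquad \dot f=\e\,N\cdot\nabla_\mu f,
 \qquad \ell=2\sqrt{\log n}.
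\]

For a polynomial $K(u)$ with $K(0)=0$ and coefficients $O(\e)$, define
\[
 F_{T,K}(y)=(1+K+\tfrac12K^2)(-\partial_y)\,\Phi(y/\sqrt T).
\]
This is the Edgeworth approximation belonging to the cumulant generating
function $\frac12Tu^2+K(u)$. We write $\Delta\sim(T,K)$ if
$\Pr\{\Delta\le y\}\approx F_{T,K}(y)$ uniformly in $y\in\mathbb R$.

\begin{lemma}\label{lem:one}
Let $X^*$ be a replicate of $\mu$ with squared scale $t$, and let $g$ be smooth
with $\sigma^2=\nabla g^\top\Sigma\nabla g>0$ at $\mu$. Then
\[
 \{g(X^*)-g(\mu)\}/\e\sim(t\sigma^2,K_t),\qquad
 K_t(u)=tbu+t^2wu^2+t^2ku^3+t^3qu^4,
\]
where $b/\e$, $k/\e$, $w/\e^2$ and $q/\e^2$ are fixed polynomials in the moments
of $X$ and the derivatives of $g$ at $\mu$. The error is uniform in $g$ if
$1/\sigma$ is bounded and the derivatives of $g$ of each order are bounded on a
fixed neighborhood of $\mu$.
\end{lemma}

From now on $b,w,k,q$ are these coefficients for $g=h$. They are smooth
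functions of $\mu$, with $b,k=O(\e)$ and $w,q,\dot b,\dot k=O(\e^2)$.

\begin{lemma}\label{lem:chain}
We have $\{h(X^{***})-h(x)\}/\e\sim(T,K)$, where, with coefficients taken at $x$,
\begin{equation}\label{eq:chain}
 K(u)=\sum_iK_{t_i}(u)+\dot b\,u^2\sum_{i<j}t_it_j+\dot k\,u^4\sum_{i<j}t_it_j^2 .
\end{equation}
\end{lemma}

We convert cumulants to $z$-values by the Cornish--Fisher formula. Suppose that
$K(u)=\sum_{j=1}^4c_j(\sqrt Tu)^j$ with $c_1,c_3=O(\e)$ and $c_2,c_4=O(\e^2)$.
In terms of the normal density $\varphi$ and the Hermite polynomials $H_j$, we
have $F_{T,K}(\sqrt Ty)\approx\Phi(y)-\varphi(y)d$, where
\[
 d=c_1+c_3H_2+(c_2+\tfrac12c_1^2)H_1+(c_4+c_1c_3)H_3+\tfrac12c_3^2H_5 .
\]
For bounded $y$ it follows that
$\Phi^{-1}(F_{T,K}(\sqrt Ty))\approx y-d+\frac12yd^2\approx C(y)$, where
\begin{equation}\label{eq:cf}
 C(y)=y-c_1-c_3(y^2-1)+(2c_1c_3-c_2)y+c_3^2(4y^3-7y)-c_4(y^3-3y).
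\end{equation}
Let $C_\mu$ be this polynomial with $(c_1,c_2,c_3,c_4)=(b,w,k,q)$ taken at $\mu$.

\begin{lemma}\label{lem:null}
Let $G(v,\pi)=v+\e G_1(v,\pi)$, where $G_1$ and its derivatives are bounded,
uniformly in $n$, for bounded $v$. Suppose that a statistic $S$ satisfies
$S\approx G(V,\pi(\bar X))$ for bounded $V$, and $S=V+o(1)$ uniformly for
$|V|\le\ell$. Then, for $\mu\in\partial\cR$ and uniformly for bounded $y$,
\[
 \Pr\{S\le G(y,\mu);\mu\}\approx\Phi(C_\mu(y)).
\]
\end{lemma}

\section{Proofs.}

\subsection{Proof of Lemma~\ref{lem:one}.}

Let $m=n/t$ and $\delta=m^{-1/2}=\e\sqrt t$. For fixed $g$ and $\mu$, the
delta-method cumulants of $\{g(X^*)-g(\mu)\}/\delta$ are
\[
 \delta a_1,\qquad \sigma^2+\delta^2a_2,\qquad \delta a_3,\qquad \delta^2a_4,
 \qquad 0,\ \ldots
\]
up to $O(\delta^3)$, where the $a_j$ are polynomials in the moments and
derivatives. Since $X$ has a density and all moments, the formal Edgeworth
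expansion with these cumulants is valid (Bhattacharya and Ghosh 1978,
Theorem~2; Hall 1992, Section~2.4). Multiplying the statistic by $\sqrt t$ gives
the stated form of $K_t$.

It remains to check uniformity, by a familiar argument (compare Skovgaard 1981).
After an affine change of variables, $\mu=0$, $\Sigma=I$ and
$\nabla g(0)=(\sigma,0,\ldots,0)$. Let $e_{j,\delta}$ be the Edgeworth density of
$X^*/\delta$ through order $\delta^j$, and let $Z\sim N_p(0,I)$. By Theorem~2.1
of Song (2020), for all Borel sets $E$,
\begin{equation}\label{eq:edge}
 \Bigl|\Pr\{X^*/\delta\in E\}-\int_Ee_{j,\delta}\Bigr|
 \le M\delta^{j+1}+M\Pr\{\operatorname{dist}(Z,\partial E)\le\delta^{j+1}\}.
\end{equation}
The constant $M$ is uniform over any class of standardized laws with bounded
moments of order $j+3$ whose characteristic functions have modulus at most
$\frac12$ outside a fixed ball. Our laws form such a class, because the
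Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$.

The map $z\mapsto(\{g(z)-g(0)\}/\sigma,z_2,\ldots,z_p)$ has derivative $I$ at
$0$. On a ball of fixed small radius $r$ it has an inverse $\Psi$ with uniformly
bounded derivatives and $|\Psi(u)|\ge|u|/2$. Apply (\ref{eq:edge}) with $j=2$ to
$E=\{\Psi(\delta u)/\delta:|\delta u|<r,\ u_1\le y\}$. Apart from a piece at
distance at least $r/(2\delta)$ from the origin, $\partial E$ lies in a
uniformly Lipschitz graph, so the error is $O(\delta^3)$. Hence
\[
 \Pr\{g(X^*)-g(0)\le\delta\sigma y\}\approx
 \int_{|\delta u|<r,\;u_1\le y}e_{2,\delta}\bigl(\Psi(\delta u)/\delta\bigr)
 \det\Psi'(\delta u)\,du .
\]
Since $\Psi(\delta u)/\delta=\int_0^1\Psi'(\theta\delta u)u\,d\theta$, the
integrand and its first three $\delta$-derivatives are bounded by a fixed
polynomial in $|u|$ times $\exp(-|u|^2/8)$. Taylor's theorem at $\delta=0$ gives
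an expansion through $\delta^2$ with uniform error $O(\delta^3)$. Asymptotic
expansions are unique, so it is the expansion above. \qed

\subsection{Proof of Lemma~\ref{lem:chain}.}

We use induction on the number of steps. For one step, apply Lemma~\ref{lem:one}
and (\ref{eq:unit}). In general let the first step have squared scale $t$, and
write
\[
 X^*=x+\e D,\qquad
 \Delta_1=\{h(X^*)-h(x)\}/\e=\Lambda+O(\e|D|^2),\qquad \Lambda=\nabla h(x)\cdot D.
\]
The moments of $D$ are bounded. We first show that, for a function $\psi$
bounded together with its first two derivatives,
\begin{equation}\label{eq:stein}
 {\rm E}\{D\,\psi(y-\Delta_1)\}=-tN(x)\,{\rm E}\psi'(y-\Delta_1)+O(\e)
\end{equation}
uniformly in $y$. Replacing $\Delta_1$ by $\Lambda$ changes each side by $O(\e)$.
Now $D$ is a sum of $n/t$ independent centered vectors $\xi_i$ with
${\rm E}|\xi_i|^3=O(\e^3)$ and $\sum_i{\rm E}\xi_i\xi_i^\top=t\Sigma$. Expanding
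about $\Lambda-\nabla h\cdot\xi_i$, which is independent of $\xi_i$, gives
\[
 {\rm E}\{\xi_i\psi(y-\Lambda)\}
 =-({\rm E}\xi_i\xi_i^\top)\nabla h\;{\rm E}\psi'(y-\Lambda)+O(\e^3).
\]
Summing over $i$ proves (\ref{eq:stein}).

By induction, the increment of $h/\e$ over the remaining steps, started at
$\mu$, is $\sim(T',K')$, where $K'$ depends on $\mu$. Write
$F(y;\mu)=F_{T',K'}(y)$. \emph{The variance $T'$ does not depend on $\mu$.}
Every derivative of $F$ that involves $\mu$ is therefore $O(\e)$, uniformly in
$y$. For the total increment $\Delta$, conditioning on $X^*$ and using
(\ref{eq:stein}) gives
\begin{align*}
 \Pr\{\Delta\le y\}&\approx{\rm E}F(y-\Delta_1;x+\e D)\\
 &\approx{\rm E}F(y-\Delta_1;x)+\e\,{\rm E}\{D\cdot\nabla_\mu F(y-\Delta_1;x)\}\\
 &\approx{\rm E}(F-t\,\partial_y\dot F)(y-\Delta_1;x).
\end{align*}
Because $-\partial_y$ corresponds to multiplication by $u$, and
$K'\dot K'=O(\e^3)$, we have $F-t\,\partial_y\dot F\approx F_{T',K'+tu\dot K'}$.
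This function has bounded total variation. Integration by parts thus lets us
replace the distribution function of $\Delta_1$ by $F_{t,K_t}$ at a cost of
$O(\e^3)$. Under convolution the normal variances add and the differential
operators multiply, so
\[
 \Delta\sim(t+T',\;K_t+K'+tu\dot K').
\]
Finally $\dot K'\approx\dot b\,u\sum t_j+\dot k\,u^3\sum t_j^2$, the sums being
over the remaining steps. This is (\ref{eq:chain}). \qed

\subsection{Proof of Lemma~\ref{lem:null}.}

Fix $M>\sup|y|+1$. For $|v|\le M$ we have $\partial G/\partial v=1+O(\e)$. The
equation $G(v,\pi)=G(y,\mu)$ therefore has a unique solution $v=y+\e f(\pi)$
there, with $f(\mu)=0$ and with $f$ and its derivatives bounded. Set
$g=h-\e^2f\circ\pi$. On $\{|V|\le\ell\}$, for some constant $c$,
\[
 \{g(\bar X)/\e\le y-c\e^3\}\subset\{S\le G(y,\mu)\}\subset
 \{g(\bar X)/\e\le y+c\e^3\}.
\]
For $|V|\le M$ this follows from monotonicity of $G$, and for $M<|V|\le\ell$ all
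three events reduce to $V<0$. Also $\Pr\{|V|>\ell\}=O(\e^3)$ by
Lemma~\ref{lem:one}.

The projection $\pi$ is constant along the line through $\mu$ in the direction
$N(\mu)$. Hence $N\cdot\nabla(f\circ\pi)=0$ at $\mu$, and
$\nabla g^\top\Sigma\nabla g=1+O(\e^4)$ there. The four coefficients of
Lemma~\ref{lem:one} for $g$ differ from those for $h$ by $O(\e^3)$, and
$g(\mu)=0$. So both outer events have probability $\approx\Phi(C_\mu(y))$. \qed

\subsection{Proof of Theorem~\ref{thm}.}

\emph{Part} (i). Let $v$ be bounded. The definitions of $s_2,s_3,s_4$ give
\[
 \sum t_i^2=T^2(1-2s_2),\quad \sum t_i^3=T^3(1-3s_2+3s_4),\quad
 \sum_{i<j}t_it_j^2=T^3(s_2-s_3-2s_4).
\]
So (\ref{eq:chain}) has $(c_1,c_2,c_3,c_4)=(\sqrt T\,b,\,TW,\,\sqrt T\,A,\,TL)$,
where
\[
 W=w+(\dot b-2w)s_2,\quad A=k(1-2s_2),\quad
 L=q+(\dot k-3q)s_2-\dot ks_3+(3q-2\dot k)s_4 .
\]
The event $X^{***}\in\cR$ says that the increment of $h/\e$ is at most $-v$. By
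Lemma~\ref{lem:chain} and (\ref{eq:cf}),
$\tilde z_3\approx-C(-s_1v)=s_1P-Q/s_1$, with
\[
 P=v+Av^2+(4A^2-L)v^3,\qquad Q=A-b+(W-2bA+7A^2-3L)v .
\]
Both $P$ and $Q$ are linear combinations of $1,s_2,s_2^2,s_3,s_4$, and
(\ref{eq:zeta}) has the same form. Table~\ref{tab} lists the coefficients.

\begin{table}[htbp]
\caption{The ten coefficients of $s_1P-Q/s_1$}\label{tab}
\[
\begin{array}{clll}
\hline
\text{term}&&\text{from Lemma~\ref{lem:chain}}&\text{in }\zeta_3\\ \hline
1    &P_0&v+kv^2+(4k^2-q)v^3&\gamma_1\\
s_2  &P_1&-2kv^2+(3q-\dot k-16k^2)v^3&\gamma_1\gamma_3\\
s_2^2&P_2&16k^2v^3&4\gamma_1\gamma_3^2\\
s_3  &P_3&\dot kv^3&\gamma_1\gamma_5\\
s_4  &P_4&(2\dot k-3q)v^3&\gamma_1\gamma_6\\ \hline
1    &Q_0&k-b+(w-2bk+7k^2-3q)v&\gamma_2/\gamma_1\\
s_2  &Q_1&-2k+(\dot b-2w+4bk-28k^2+9q-3\dot k)v&(\gamma_3+\gamma_4)/\gamma_1\\
s_2^2&Q_2&28k^2v&7\gamma_3^2/\gamma_1\\
s_3  &Q_3&3\dot kv&3\gamma_5/\gamma_1\\
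s_4  &Q_4&3(2\dot k-3q)v&3\gamma_6/\gamma_1\\ \hline
\end{array}
\]
\end{table}

Six rows agree exactly if we define, for $|v|\le\ell$,
\begin{equation}\label{eq:gamma}
 \gamma_1=P_0,\quad\gamma_2=P_0Q_0,\quad\gamma_3=\frac{P_1}{P_0},\quad
 \gamma_4=P_0Q_1-\gamma_3,\quad\gamma_5=\frac{P_3}{P_0},\quad
 \gamma_6=\frac{P_4}{P_0}.
\end{equation}
The definition for $|v|>\ell$ is immaterial. The other four rows,
$P_2,Q_2,Q_3,Q_4$, are $O(\e^2)$. They agree up to $O(\e^3)$ because
$\gamma_1=v\{1+O(\e)\}$ and $\gamma_3/\gamma_1=-2k+O(\e^2)$. This proves (i).

\medskip
\emph{Parts} (ii) \emph{and} (iii). Reading (\ref{eq:z3}) against the last
column of the table gives
\begin{equation}\label{eq:linear}
 \hat z_3\approx(P_0+P_1+P_2+P_4)+(Q_0+\tfrac1{14}Q_2+\tfrac13Q_3)
 +\gamma_4/\gamma_1 .
\end{equation}
The three terms on the right are
\begin{align*}
 P_0+P_1+P_2+P_4&=v-kv^2+(4k^2-q+\dot k)v^3,\\
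 Q_0+\tfrac1{14}Q_2+\tfrac13Q_3&=k-b+(w-2bk+9k^2-3q+\dot k)v,\\
 \gamma_4/\gamma_1=Q_1-P_1/P_0^2&=(\dot b-2w+4bk-16k^2+6q-2\dot k)v+O(\e^3v^2).
\end{align*}
Adding them,
\[
 \hat z_3\approx v-(b-v\dot b)-(k-v\dot k)(v^2-1)+(2bk-w)v
 +k^2(4v^3-7v)-q(v^3-3v).
\]
Now $\pi(x)=x-\e vN(x)+O(\e^2)$. So $b-v\dot b$ and $k-v\dot k$ are, up to
$O(\e^3)$, the values of $b$ and $k$ at $\pi(x)$. The terms of order $\e^2$
change by $O(\e^3)$ between $x$ and $\pi(x)$. Comparison with (\ref{eq:cf})
yields
\begin{equation}\label{eq:key}
 \hat z_3(x)\approx C_{\pi(x)}(v).
\end{equation}

For $|v|\le\ell$, (\ref{eq:gamma}) gives $\gamma_1=v\{1+O(\e\ell)\}$ and
$\gamma_i/\gamma_1=O(\e)$ for $i\ge2$, so that $\hat z_3=v+o(1)$. Apply
Lemma~\ref{lem:null} with $S=\hat z_3(\bar X)$ and $G(v,\pi)=C_\pi(v)$, choosing
$y=z+O(\e)$ with $C_\mu(y)=z$. We obtain, uniformly for bounded $z$,
\begin{equation}\label{eq:normal}
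 \Pr\{\hat z_3(\bar X)\le z;\mu\}\approx\Phi(z),\qquad\mu\in\partial\cR,
\end{equation}
which proves (iii).

Both $h$ and $\rho$ vanish on $\partial\cR$ and have derivative $1$ along $N$
there. Hence $\rho=h+h^2R(h,\pi)$ with $R$ smooth. Apply Lemma~\ref{lem:null}
with $S=\rho(\bar X)/\e$, $G(v,\pi)=v+\e v^2R(\e v,\pi)$, $\mu=\pi(x)$ and
$y=h(x)/\e$. Then $G(y,\mu)=\rho(x)/\e$, so
$\hat z_\infty(x)\approx C_{\pi(x)}(v)$. With (\ref{eq:key}) this proves (ii).
\qed

\section{Least squares fitting.}\label{sec:fit}

The proof of Theorem~\ref{thm} is complete. In practice the $\gamma_i$ are found
by regression, and the model is singular at $\gamma_1=0$. The effect of this is
not analyzed in Shimodaira (2004b), so we add it here. As there, the bootstrap
probabilities are taken to be free of Monte Carlo error.

Use a fixed number of scale triples. Assume that the matrix of values of the ten
functions $s_1^{\pm1}\cdot(1,s_2,s_2^2,s_3,s_4)$ has full column rank, with
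smallest singular value bounded away from zero. Such designs exist because the
ten functions are linearly independent. Indeed, a common rescaling of the $t_i$
changes only $s_1$; and for $(t_1,t_2,t_3)=(t,1-t,0)$ the function $s_4$
vanishes, while $1,s_2,s_3,s_2^2$ have degrees $0,2,3,4$ in $t$.

Let $\check\gamma$ minimize the Euclidean norm of $\tilde z_3-\zeta_3$ over the
design, to within $O(\e^3)$. Let $\check z_3$ be (\ref{eq:z3}) evaluated at
$\check\gamma$.

\begin{corollary}
If $v$ is bounded and bounded away from $0$, then $\check\gamma\approx\gamma$
and $\check z_3\approx\hat z_\infty$. Part {\rm(iii)} of Theorem~\ref{thm} holds
for $\check z_3$ at every level $\alpha\ne\frac12$. It holds at all levels if
the fit is restricted to $|\gamma_4|\le M_0\gamma_1^2/n$, with $M_0$ a
sufficiently large constant.
\end{corollary}

We make no claim about the unrestricted fit at $\alpha=\frac12$, where the
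critical value lies at the singularity.

\begin{proof}
Let $\check P_j,\check Q_j$ be the last column of Table~\ref{tab} evaluated at
$\check\gamma$. For these coefficients and $\check z_3$, (\ref{eq:linear}) is an
exact identity, and
\begin{equation}\label{eq:ratio}
 \check\gamma_4/\check\gamma_1=\check Q_1-\check\gamma_3/\check\gamma_1,\qquad
 (\check\gamma_3/\check\gamma_1)^2=\check Q_2/(7\check P_0).
\end{equation}
For bounded $v$, part (i) shows that the minimal residual is $O(\e^3)$. Hence
$\check P_j\approx P_j$ and $\check Q_j\approx Q_j$. The first assertion follows
because (\ref{eq:gamma}) is smooth away from $P_0=0$.

Next we show that, given $\eta>0$, there is an $M$ such that for large $n$
\begin{equation}\label{eq:crude}
 |\check z_3-v|\le\eta\qquad\text{whenever }M\e^3\le|v|\le\ell .
\end{equation}
For $M\e^3\le|v|\le1$ and $M$ large, we have $|\check P_0|\ge|v|/2$ and
$\check Q_2=O(\e^2|v|+\e^3)$. Then (\ref{eq:linear}) and (\ref{eq:ratio}) give
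$\check z_3-v=O(\e+M^{-1/2})$.

For $1\le|v|\le\ell$, let $\tau_i\Lambda_i$ be the linear part of the increment
of $h/\e$ in step $i$. Let $F_i$ be the conditional distribution function of
$\Lambda_i$ given the earlier steps. The variables
$Z_i=\Phi^{-1}(F_i(\Lambda_i))$ are independent standard normal. Fix $a>0$, and
apply (\ref{eq:edge}) to half-spaces with $j$ large. It shows that, outside an
event of probability $O(n^{-a})$, every step has length $O(\e\ell)$ and
$\Lambda_i=Z_i+o(1)$ uniformly. Therefore
\[
 \Pr\{X^{***}\in\cR\}=\Phi(-s_1v+o(1))+O(n^{-a}).
\]
Taking $a$ large gives $\tilde z_3=s_1v+o(1)$. Comparing $\check\gamma$ with the
candidate $(v,0,\ldots,0)$ shows that $\check P_0=v+o(1)$ and that the other
nine coefficients are $o(1)$. By (\ref{eq:linear}) and (\ref{eq:ratio}),
$\check z_3=v+o(1)$. This proves (\ref{eq:crude}).

Let $z=\Phi^{-1}(1-\alpha)\ne0$ and $\eta=|z|/4$. The events $\check z_3>z$ and
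$\hat z_3>z$ can differ only if $|V|<M\e^3$, or $|V|>\ell$, or
$|V-z|\le|z|/2$. In the last case the first assertion forces
$\hat z_3\approx z$. By Lemma~\ref{lem:one} and (\ref{eq:normal}), the events
differ with probability $O(\e^3)$.

Finally, both $\gamma$ and $(v,0,\ldots,0)$ satisfy the restriction when $M_0$
is large, so everything above applies to the restricted fit. For that fit,
(\ref{eq:linear}) also gives $\check z_3-\hat z_3=O(\e^2|v|+\e^3)$ when
$|v|\le1$. If the two signs differ, then $v=O(\e)$ because $\hat z_3=v+O(\e)$,
and hence $\hat z_3=O(\e^3)$. By (\ref{eq:normal}) this has probability
$O(\e^3)$. For $1\le|v|\le\ell$ the signs agree. This covers $\alpha=\frac12$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt\parsep2pt}
\item Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal
Edgeworth expansion. \emph{Ann. Statist.} {\bf 6}, 434--451.
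\item Brillinger, D. R. (1969). The calculation of cumulants via conditioning.
\emph{Ann. Inst. Statist. Math.} {\bf 21}, 215--218.
\item DiCiccio, T. J., Martin, M. A. and Stern, S. E. (2001). Simple and
accurate one-sided inference from signed roots of likelihood ratios.
\emph{Canad. J. Statist.} {\bf 29}, 67--76.
\item Efron, B. (1985). Bootstrap confidence intervals for a class of parametric
problems. \emph{Biometrika} {\bf 72}, 45--58.
\item Efron, B. and Tibshirani, R. (1998). The problem of regions.
\emph{Ann. Statist.} {\bf 26}, 1687--1718.
\item Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer,
New York.
\item Koltchinskii, V. and Zhilova, M. (2019). Estimation of smooth functionals
in normal models: bias reduction and asymptotic efficiency. arXiv:1912.08877.
\item Lee, J. M. (2018). \emph{Introduction to Riemannian Manifolds}, 2nd ed.
Springer, Cham.
\item Shimodaira, H. (2002). An approximately unbiased test of phylogenetic tree
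selection. \emph{Systematic Biology} {\bf 51}, 492--508.
\item Shimodaira, H. (2003). \emph{Mathematica} notebook on the asymptotic
analysis of bootstrap methods, described in Shimodaira (2004b).
\item Shimodaira, H. (2004a). Approximately unbiased tests of regions using
multistep-multiscale bootstrap resampling. \emph{Ann. Statist.} {\bf 32},
2616--2641.
\item Shimodaira, H. (2004b). Technical details of the multistep-multiscale
bootstrap resampling. Research Report B-403, Tokyo Institute of Technology.
arXiv:1312.6354.
\item Shimodaira, H. (2013). Higher-order accuracy of multiscale-double
bootstrap for testing regions. arXiv:1312.6348.
\item Skovgaard, I. M. (1981). Transformation of an Edgeworth expansion by a
sequence of smooth functions. \emph{Scand. J. Statist.} {\bf 8}, 207--217.
\item Song, K. (2020). A uniform-in-$P$ Edgeworth expansion under weak Cram\'er
conditions. \emph{Statistics} {\bf 54}. Theorem numbering as in
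arXiv:1806.01431.
\item Stein, C. (1972). A bound for the error in the normal approximation to the
distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley
Symp. Math. Statist. Probab.} {\bf 2}, 583--602.
\item Tibshirani, R. (1988). Variance stabilization and the bootstrap.
\emph{Biometrika} {\bf 75}, 433--444.
\end{list}

\end{document}
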